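# Nearly Optimal $\mathcal H_\infty$ Performance of Balanced Leader-Following Networks on 2-Connected Graphs of Bounded Degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $\mathcal H_\infty$ norm of an undirected leader-following network of bounded degree lies between the orders $1/h$ and $1/h^2$, where $h$ is its isoperimetric constant. We show that balanced directed weights close this quadratic gap, up to one logarithm, on every 2-connected follower graph of bounded degree. For any placement of the leaders, the graph has a balanced weighted orientation with gains at most one and norm $O(h^{-1}\log(2+1/h))$. Every balanced design with such gains has norm at least $1/(2h)$. These bounds do not depend on the number of agents, and the controllers are static. For a general connected follower graph of bounded degree, the upper bound is multiplied by the largest number of blocks on a path, and this factor is necessary in the worst case. For a 2-connected graph of arbitrary degree with a single leader link, we determine the optimal balanced norm within a factor of two. We apply the results to velocity tracking in vehicle platoons.

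## 1. Introduction

A basic question in network control is how the interaction graph limits the attenuation of disturbances. In leader-following consensus, the $\mathcal H_\infty$ norm is the reciprocal of the smallest singular value of the grounded Laplacian. For an undirected network with degrees at most $D$, it satisfies

$$\frac1h\le\|G\|_{\infty,u}\le\frac{2D}{h^2},\tag{1}$$

where $h$ is the isoperimetric constant relative to the leaders [2, 3]. The lower bound reflects bottlenecks. The upper bound, whose order is attained on a ring, reflects the slowness of diffusion.

Pirani, Sandberg and Johansson [1] asked how edge directions change the norm. They found a square-root law for directed trees with one leader, and showed that a balanced follower network is at most twice as bad as its undirected counterpart. They proposed extending the comparison to other topologies. Balanced networks are of particular interest because they remain passive and preserve the followers' average when the leaders are disconnected [4]. The comparison in [1] limits what a balanced network can lose. We ask how much it can gain.

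Several kinds of acceleration are known. Asymmetric weights improve the convergence rate on lattices when balance is given up [5]. In leaderless averaging, lifted Markov chains reach the conductance bound up to logarithms, but they need additional states at the agents [6, 7]. Optimizing symmetric or symmetrized Laplacians over the weights leaves a quadratic gap in Cheeger's inequality [8, 9]. Closest to our question, Chatterjee [10] proved that the singular value gap of a Markov chain lies between the orders of its conductance and of its squared conductance. He also exhibited speedups on cycles and tori; see also [11]. To our knowledge, no earlier result nearly attains the lower bound in (1) with static balanced weights on a general class of graphs and for arbitrary leader sets.

The contributions of this paper are as follows. Let $\gamma^*$ be the best norm over balanced follower weights in $[0,1]$.

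1. For every 2-connected follower graph and every leader set, with degrees at most $D$, we prove
$$\frac1{2h}\le\gamma^*\le\frac{C_D}{h}\log\Big(2+\frac1h\Big).$$
The design uses each edge in exactly one direction.
2. If the follower graph is only connected, the upper bound holds with an additional factor $r$, the largest number of blocks on a path. Examples show that this factor cannot be removed.
3. For $n$ followers on a 2-connected graph of arbitrary degree with one leader link, we prove $n\le\gamma^*\le2n$.

Sections 2 and 3 give the notation and the problem. Section 4 proves the lower bound and treats a single leader link. Section 5 constructs a hierarchy of sparse subgraphs, which Section 6 turns into balanced weights. Section 7 discusses platoons, and Section 8 concludes.

## 2. Notations and Definitions

The *follower graph* $\mathcal G$ is a connected simple undirected graph on a set $\mathfrak F$ of $n\ge2$ followers. Follower $i$ has $\Gamma_i$ links to leaders, and $\Gamma(X)=\sum_{i\in X}\Gamma_i$. The set $P=\{i:\Gamma_i\ge1\}$ of *pinned* followers is nonempty. The integer $D\ge2$ bounds the degree of every follower, including its leader links. We write $a\lesssim b$ if $a\le Cb$ for a constant $C$ depending only on $D$.

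For a subgraph or edge set $K$, let $\partial_KX$ be the set of its edges with exactly one end in $X$. The isoperimetric constant is

$$h=\min_{\emptyset\ne X\subseteq\mathfrak F}\frac{|\partial_{\mathcal G}X|+\Gamma(X)}{|X|}\le D.$$

A connected graph is *2-connected* if it has at least three vertices and no cut vertex. The *blocks* of a graph are its bridges and its maximal 2-connected subgraphs. We let $r$ be the largest number of blocks of $\mathcal G$ that have an edge on one path. Thus $r=1$ when $\mathcal G$ is 2-connected. Unmarked norms are Euclidean.

## 3. Problem Statement

The leaders hold constant states, and each leader link has gain one. Follower $i$ applies a gain $w_{ij}$ to its disagreement with follower $j$. The deviation $x$ from equilibrium under a disturbance $d$ obeys

$$\dot x=-Lx+d,\qquad (Lx)_i=\Gamma_ix_i+\sum_jw_{ij}(x_i-x_j).\tag{2}$$

**Definition 1 (Admissible weights).** The weights are *admissible* if $w_{ij}\in[0,1]$, if $w_{ij}=0$ unless $ij$ is an edge of $\mathcal G$, and if they are *balanced*: $\sum_jw_{ij}=\sum_jw_{ji}$ for all $i$.

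Let $G(s)=(sI+L)^{-1}$. The system is positive. Hence, when $L$ is nonsingular, $L^{-1}$ is entrywise nonnegative and $\|G\|_\infty=\|L^{-1}\|$ [1, 12]. When $L$ is singular, we set $\|G\|_\infty=\infty$. We study

$$\gamma^*=\inf\{\|G\|_\infty:\ w\text{ admissible}\}.$$

Balance gives

$$x^TLx=\frac12\sum_{i,j}w_{ij}(x_i-x_j)^2+\sum_i\Gamma_ix_i^2.\tag{3}$$

In particular, the best symmetric design has all weights equal to one. It is the undirected network in (1).

## 4. Bounds on the $\mathcal H_\infty$ Norm of Balanced Networks

### 4.1 Lower Bounds

The bottleneck bound survives the introduction of directions. The first estimate below is the grounded form of the usual conductance argument.

**Proposition 1.** *We have $\gamma^*\ge1/(2h)$ and $\gamma^*\ge n/\Gamma(\mathfrak F)$.*

*Proof.* Fix admissible weights with $L$ nonsingular. Let $X\ne\emptyset$ and $q=|\partial_{\mathcal G}X|+\Gamma(X)$. The positive entries of $L\mathbf 1_X$ sum to at most $q$. By balance, $0\le e^{-tL^T}\mathbf 1_X\le\mathbf 1$. The nonnegative function $\mathbf 1_X^Te^{-tL}\mathbf 1_X$ therefore starts at $|X|$ and has derivative at least $-q$. Integrating gives $\mathbf 1_X^TL^{-1}\mathbf 1_X\ge|X|^2/(2q)$, which proves the first bound.

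For the second, let $u=L^{-1}\mathbf 1$. Balance gives $\sum_i\Gamma_iu_i=n$. By (3) and the Cauchy–Schwarz inequality,

$$n\|L^{-1}\|\ge\mathbf 1^Tu=u^TLu\ge\sum_i\Gamma_iu_i^2\ge n^2/\Gamma(\mathfrak F).\qquad\square$$

### 4.2 A Single Leader Link

The next theorem shows that every 2-connected graph can match the order of a directed ring. The proof combines an $st$-numbering [13] with entropy maximization, as in [14].

**Theorem 1.** *If $\mathcal G$ is 2-connected, then $\gamma^*\le2n$, whatever the degrees. Consequently, $n\le\gamma^*\le2n$ when there is a single leader link.*

*Proof.* Adding a nonnegative diagonal matrix to $L$ decreases $L^{-1}$ entrywise. We may thus keep only one leader link, at a follower $p$. Let $s$ be a neighbor of $p$. By [13], the followers can be ordered from $s$ to $p$ so that every other follower has an earlier and a later neighbor. Let $\mathcal Q$ be the set of increasing $s$–$p$ paths other than the edge $sp$. These paths cover $\mathfrak F$.

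For a distribution on $\mathcal Q$, let $f_v$ be the probability that the path contains $v$. Choose the distribution that maximizes $\sum_v\log f_v$. Differentiating toward a single path $Q$ gives

$$\sum_{v\in Q}1/f_v\le n\qquad(Q\in\mathcal Q).\tag{4}$$

Let $w_{ij}$ be the probability that the path steps from $i$ to $j$, except that $w_{ps}=1$. These weights are admissible, and $\sum_jw_{vj}=f_v$.

Let $t_v$ be the mean time for the continuous-time walk with rates $w$ to reach $p$ from $v$. The walk follows part of a path in $\mathcal Q$, and $f_p=1$. Hence $t_v\le n-1$ by (4). It follows that $L(t+n\mathbf 1)\ge\mathbf 1$, so the row sums of $L^{-1}$ are at most $2n$.

The reversed walk descends part of a path in $\mathcal Q$ to $s$ and then steps to $p$. The same argument therefore bounds the column sums, and $\|L^{-1}\|\le2n$. $\square$

## 5. Sparse Subgraphs that Preserve Expansion

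With many leaders, the goal is a norm near $1/h$, which may be much smaller than $n$. A circulation carries information efficiently along a path until that path exchanges substantial flow with others. We therefore seek subgraphs that retain the expansion of $\mathcal G$, support circulations, and have few branch points.

### 5.1 A Partition with Few Connections

Our first lemma is related to the theorem of Benjamini and Schramm on expanding subtrees [15] and to confluent flows [16]. The latter would cost a factor $\log|P|$ here. The proof instead uses an exchange argument in the spirit of Győri [17].

**Lemma 1.** *There are a partition of $\mathfrak F$ into connected parts of size at most $M\lesssim1/h$, and a set $E_0$ of edges between parts, such that:*

*(a) each part contains at most one pinned vertex and meets at most $D$ edges of $E_0$;*

*(b) if $X$ is a union of $k$ parts, then $k\le(2D+5)\big(|\partial_{E_0}X|+|P\cap X|\big)$.*

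*Proof.* Put

$$m=\lceil2D(D^2+2)^2/h\rceil,\qquad M=(D+1)(1+Dm)+(D+2)m.$$

*Step 1: Configurations.* Consider disjoint trees in $\mathcal G$, one rooted at each pinned vertex, not necessarily covering $\mathfrak F$. Each tree has a distinguished vertex, its *tip*. We use the following terms.

- The *lane* of a tree is the path from its tip to its root.
- The *branch* of a covered vertex consists of that vertex and the subtrees of its children that are off the lane.
- A lane vertex is *marked* if it is a tip or is adjacent in $\mathcal G$ to a tip.
- A *stretch* is a maximal unmarked subpath of a lane. Its *body* is the union of the branches of its vertices.

We call this a *configuration* if every off-lane branch has size at most $m$ and every body has size at most $M$. Every branch then has size at most $1+Dm$. The one-vertex trees at $P$ form a configuration. We will show that some configuration covers $\mathfrak F$.

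*Step 2: Moves.* A tip $t$ is *free* if its branch has size at most $m$, and so does the body of every stretch with an end within distance two of $t$. A free tip may make any of the following moves. Each replaces $t$ by a new tip $t'$.

1. If $t$ has a parent, let $t'$ be that parent.
2. If a neighbor $u$ is on no lane, make $t$ its parent and let $t'=u$. The vertex $u$ may have been uncovered.
3. If a neighbor $u\notin P$ is on another lane, make $t$ its parent and let $t'$ be its former parent.

Each tree still has one tip, and no vertex becomes uncovered. Only $t$ and $t'$ can change their lane membership or their predecessor on a lane. Only the branch of $t'$ can gain vertices.

The result is again a configuration. Indeed, the only possible new off-lane branch is that of $t$. Let $N$ consist of $t$ and its neighbors. Marks disappear only in $N$, and any new lane edge has both ends in $N$. A new stretch that avoids $N$ thus lies in an old stretch. Any other new stretch consists of at most $D+1$ vertices of $N$ and at most $D+2$ pieces of old stretches that end within distance two of $t$. Its body has size at most $M$.

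*Step 3: Frozen tips.* Start from a configuration covering as many vertices as possible, and suppose that some vertex is uncovered. We will *freeze* certain tips, meaning that they may no longer make moves.

Given the frozen tips, pass by moves to a closed class $\mathcal C$ of mutually reachable configurations. Such a class exists by finiteness. An unfrozen tip that is never free in $\mathcal C$ is a tip throughout $\mathcal C$. Freeze all such tips and call them *primary*. This does not change $\mathcal C$.

Let $R$ be the set of vertices that occur as unfrozen tips in $\mathcal C$. Each vertex of $R$ is a free tip in some configuration of $\mathcal C$.

A lane vertex $v\notin R$ remains on a lane throughout $\mathcal C$. Either it is a frozen tip or it always has the same predecessor. That predecessor is also outside $R$, since otherwise move 1 would make $v$ a tip. The lane vertices outside $R$ therefore form fixed paths $I_s$, one starting at each frozen tip $s$. Let $z_s$ be the last vertex of $I_s$. We claim that

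$$\text{every }v\notin R\text{ that is pinned or adjacent to }R\text{ equals some }z_s.\tag{5}$$

This is clear for pinned vertices. Suppose that $v$ is adjacent to $t\in R$, and take a configuration in which $t$ is free. If $v$ were on no lane, move 2 would put it in $R$. Hence $v\in I_s$ for some $s$. If $v\ne z_s$, move 3 would put the next vertex of $I_s$ in $R$. This proves (5).

The branch of a vertex of $I_s$ never gains vertices. By mutual reachability it is constant, so it is disjoint from $R$.

*Step 4: Settling vertices.* Call $v$ *settled* if, in every configuration of $\mathcal C$, the stretch through $v$ (if there is one) avoids $R$. An unsettled vertex $v$ can be settled by freezing one more tip.

- If $v\in R$, move to a configuration where $v$ is a tip and freeze it.
- Otherwise $v$ lies on some $I_s$, and $z_s$ is not pinned. Its current parent belongs to $R$. Move to a configuration where this vertex is a tip and freeze it. Then $z_s$ stays marked, so any stretch through $v$ stays inside $I_s$.

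While some vertex within distance two of a primary tip is unsettled, settle it and repeat the passage to a closed class in Step 3. The sets $\mathcal C$ and $R$ only shrink. Settled vertices thus remain settled, and the process ends. If there are then $k$ primary tips, at most $(D^2+2)k$ tips are frozen.

*Step 5: The contradiction.* The set $X=\mathfrak F\setminus R$ contains the uncovered vertex. By (5),

$$0<h|X|\le D(D^2+2)k.$$

In any final configuration, no primary tip is free. Each has either a branch of size greater than $m$, or a body of size greater than $m$ whose stretch ends within distance two of it. By Steps 3 and 4, these sets lie in $X$. Distinct such sets are disjoint, and each serves at most $2(D^2+1)$ primary tips. Hence $|X|>mk/(2(D^2+1))$, contrary to the choice of $m$.

*Step 6: The partition.* Take a configuration covering $\mathfrak F$. Let the parts be the bodies and the branches of marked vertices. Let $E_0$ consist of the lane edges between parts and all edges joining a tip to a lane vertex. Then (a) holds.

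Let $X$ be a union of parts and put $q=|\partial_{E_0}X|+|P\cap X|$. A lane starting in $X$ either leaves $X$ or ends in $P\cap X$. So $X$ contains at most $q$ tips, and therefore at most $(D+2)q$ marked vertices. Each stretch is preceded by its own marked vertex, so $X$ contains at most $(D+3)q$ stretches. This proves (b). $\square$

### 5.2 Subgraphs with Few Branch Points

Let $Z$ be a set of at least two vertices, called *terminals*, partitioned into *groups*. A graph *links* the groups if it contains vertex-disjoint trees, one containing each group.

**Lemma 2.** *Let $K$ be a 2-connected graph that links the groups, and suppose that no proper subgraph has both properties. Then every vertex set $X$ contains at most $44\big(|Z\cap X|+|\partial_KX|\big)$ vertices of degree at least three in $K$.*

*Proof.* Assume $\emptyset\ne X\subseteq V(K)$ and put $q=|Z\cap X|+|\partial_KX|$. An edge is *inner* if both its ends lie in $X$. An *anchor* is a vertex of $X$ that is a terminal or meets $\partial_KX$. We rebuild the inner edges economically and then use minimality.

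Choose linking trees whose leaves are terminals. Extend their inner edges to a spanning tree of each component of $K[X]$, and repeatedly delete leaves that are not anchors. Add all vertices outside $X$ and all edges that are not inner. The resulting graph $K'$ is connected and links the groups. It has at most $2q$ vertices of degree at least three in $X$.

A *thread* is a path of inner edges whose interior vertices are not anchors and have degree two in $K'$. Initially, at most $2q$ threads cover the inner edges.

*Removing inner bridges.* Suppose that a thread $T$ of the cover, with ends $a$ and $b$, consists of bridges of $K'$. Deleting its edges and interior leaves two components $S_a$ and $S_b$. A cycle of $K$ through $a$ and $b$ contains two paths $Q_1,Q_2$ from $S_a$ to $S_b$ whose interiors avoid $S_a\cup S_b$. They share no edge or interior vertex, and all their edges are inner.

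If some $Q_i\ne T$ has no interior vertex on $T$, add it to $K'$. Otherwise $T$ meets the interiors of both paths. In that case, replace $T$ by $Q_1$, $Q_2$ and three subpaths of $T$:

- from $a$ to the first interior vertex of $Q_1$ or $Q_2$;
- from the last such vertex to $b$;
- a shortest subpath joining the interiors of $Q_1$ and $Q_2$.

In both cases there remains an $a$–$b$ path with interior outside $S_a\cup S_b$, so the groups are still linked. All edges outside $S_a$ and $S_b$ now lie on cycles, and no old cycle is destroyed.

An added path may end inside another thread of bridges, say in $S_a$. The portion of that thread between this end and the side containing $a$ now lies on a cycle. Its remaining bridges therefore still lie in one thread. Thus the number of threads needed to cover the inner bridges decreases. After at most $2q$ steps, which add at most $10q$ paths, no inner bridge remains.

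*Removing cut vertices.* A block of $K'$ that meets $X$ either contains an edge of $\partial_KX$, or lies in $X$ and contains a cycle. The cycle rank of $K'[X]$ is at most $10q$. Hence at most $11q$ blocks meet $X$.

If $K'$ has a cut vertex $v$, add a path of $K-v$ that joins two components of $K'-v$ and has its interior outside $K'$. Its edges are inner, so it merges at least two blocks meeting $X$. After at most $11q$ additions, no cut vertex remains.

The graph $K'$ now contains two terminals, has no inner bridge, and retains all edges at vertices outside $X$. It is therefore 2-connected, and minimality gives $K'=K$. Each of the at most $21q$ added paths creates at most two vertices of degree at least three. This gives the bound $44q$. $\square$

A *junction* of a graph with terminals is a terminal, a cut vertex, or a vertex of degree at least three.

**Lemma 3.** *Let $H\subseteq\mathcal G$ be connected and link the groups. Suppose that every path of $H$ uses at most $r$ of its blocks. Then $H$ has a subgraph $K$ with the same three properties such that:*

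*(a) $K$ contains all edges of $H$ between terminals, its vertices of degree one are terminals, and its bridges are bridges of $H$;*

*(b) every set $X$ contains $\lesssim r\big(|Z\cap X|+|\partial_KX|\big)$ junctions of $K$.*

*Proof.* Repeatedly delete an end block that has no terminal other than possibly its cut vertex, keeping that vertex.

In each remaining 2-connected block, treat both the terminals and the remaining cut vertices as terminals. There are at least two of them. Group them according to the linking tree that contains them, using singleton groups for those in no tree. A tree meets a block in a connected set, so the block links these groups. Replace the block by a minimal 2-connected subgraph that does so. The new trees join at the cut vertices to link the original groups. Call the result $K$.

Put $q=|Z\cap X|+|\partial_KX|$ and define anchors as before. For a cut vertex $v$, every component of $K-v$ contains a terminal. Hence a cut vertex in a component of $K[X]$ is either an anchor or separates a fixed anchor of that component from another one. Two vertices are separated by at most $r-1$ cut vertices. So $X$ contains at most $rq$ cut vertices.

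Each cut vertex belongs to at most $D$ blocks, and summing Lemma 2 over the blocks gives (b). Finally, restore all edges between terminals. These lie within the retained blocks and create no new junctions. $\square$

### 5.3 A Hierarchy of Subgraphs

Put $\theta_j=16^{-j}$. For nested graphs $K_0\subseteq\dots\subseteq K_J=\mathcal G$, the *level* of a vertex or edge is the first index at which it appears. Write $\theta(e)=\theta_j$ if the edge $e$ has level $j$, and define

$$c(X)=\sum_{e\in\partial_{\mathcal G}X}\theta(e)+|P\cap X|.$$

**Lemma 4.** *There are connected graphs $K_0\subseteq\dots\subseteq K_J=\mathcal G$ with terminal sets $P\subseteq Z_0\subseteq\dots\subseteq Z_J=\mathfrak F$, where $|Z_0|\ge2$ and $16^J\lesssim1/h$, with the following properties. The vertices of degree one in $K_j$ lie in $Z_j$, and its bridges are bridges of $\mathcal G$. If $N_j$ is its set of junctions, then for all $X$ and $j$,*

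$$\theta_J|X|\lesssim c(X),\qquad\theta_j|N_j\cap X|\lesssim r\,c(X).\tag{6}$$

*Proof.* Take the partition of Lemma 1 and let $J=\lceil\log_{16}M\rceil$. Call the pinned vertices and the ends of edges of $E_0$ *ports*. Add a second port if there is only one. At level $j$, the groups will be the sets $Z_j\cap A$, where $A$ ranges over the parts.

Start with $K_J=\mathcal G$, which links the parts. Given $K_j$, order each group along a closed walk that traverses every edge of its linking tree twice. Divide the order into runs of 16 terminals, the last possibly shorter. Let $Z_{j-1}$ consist of the ports and the first terminal of each run. Apply Lemma 3 to $K_j$ and $Z_{j-1}$ to obtain $K_{j-1}$.

Every $K_j$ contains $E_0$. Moreover, $|Z_{j-1}\cap A|\le|Z_j\cap A|/16+D+3$, so $|Z_0\cap A|\lesssim1$.

Fix $X$. At most $|\partial_{K_0}X|$ linking trees in $K_0$ meet both $X$ and its complement. Consider the union of the parts whose trees lie entirely in $X$. Its pinned vertices lie in $X$. An edge of $E_0$ leaving this union either belongs to $\partial_{K_0}X$ or enters a part whose tree is split by $X$. Lemma 1 therefore gives $|Z_0\cap X|\lesssim c(X)$.

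If a run meets $X$ but its first terminal does not, its portion of the closed walk crosses $\partial_{K_j}X$. Thus

$$\theta_j|Z_j\cap X|\le\theta_{j-1}|Z_{j-1}\cap X|+32\,\theta_j|\partial_{K_j}X|.$$

Since $\sum_j\theta_j|\partial_{K_j}X|\le\frac{16}{15}c(X)$, summation gives $\theta_j|Z_j\cap X|\lesssim c(X)$ for every $j$. The case $j=J$ proves both bounds in (6) at that level. For $j<J$, use Lemma 3(b). $\square$

## 6. Nearly Optimal Balanced Networks

We now state the main result. Its proof uses Seymour's theorem [18]: every bridgeless graph has an integer circulation whose absolute value on each edge lies between 1 and 5.

**Theorem 2.** *For every $D$ there is a constant $C_D$ with the following property. For every connected follower graph and every nonempty set of leader links, with follower degrees at most $D$ including those links, there are admissible weights such that*

$$\|G\|_\infty\le C_D\,\frac rh\,\log\Big(2+\frac1h\Big).$$

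*Every edge that is not a bridge is used in exactly one direction. In particular, a 2-connected follower graph has a balanced weighted orientation whose norm is within a factor $2C_D\log(2+1/h)$ of $\gamma^*$.*

*Proof.* Take the hierarchy of Lemma 4.

*Step 1: The weights.* Choose a circulation as in Seymour's theorem on each 2-connected block of $K_j$. Let $f_j$ be their sum, viewed as an antisymmetric function on ordered edges and extended by zero. Put

$$f=\frac16\sum_{j=0}^J\theta_jf_j.$$

On a bridge $e$ of $\mathcal G$, use weight $\theta(e)$ in both directions. On any other edge, put $w_{uv}=\max\{f(u,v),0\}$. These weights are balanced.

Let $e$ be an edge of level $j$ that is not a bridge of $\mathcal G$. Then $f_j(e)\ne0$, while $5\sum_{i>j}\theta_i\le\theta_j/3$. Hence $f$ has the same sign as $f_j$ on $e$, and

$$\theta(e)/9\le|f(e)|\le\theta(e).$$

The weights are thus admissible. By (3),

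$$\mathcal D(x):=\sum_{e=uv}\theta(e)(x_u-x_v)^2+\sum_{p\in P}x_p^2\lesssim x^TLx.\tag{7}$$

*Step 2: Cells.* Define $\mu(v)=\sum_{j:\,v\in N_j}\theta_j$ and $\Lambda=r(J+1)$. Then $\mu(v)\ge\theta_J$, and (6) gives $\mu(X)\lesssim\Lambda c(X)$. We also have:

$$\text{an end of level less than }i\text{ of an edge of level }i\text{ belongs to }N_i.\tag{8}$$

Indeed, such a vertex is a terminal or already has two edges in $K_{i-1}$.

Call a vertex of level $j$ *plain* if it is not in $N_j$. A plain vertex $v$ is not pinned and has exactly two edges of level $j$. These lie in one 2-connected block of $K_j$, so $f$ enters through one and leaves through the other. Call the remaining edges at $v$ its *side edges*. By (8), their $\theta$-values sum to at most $D\mu(v)$. Also, $\mu(v)\le\theta_j/15$.

The plain vertices of level $j$, joined by edges of level $j$, form directed paths. They cannot form a cycle, because $K_j$ is connected and contains a terminal. Cut each path greedily into subpaths $C$ with $\mu(C)\le2\theta_j$, all but the last satisfying $\mu(C)\ge\theta_j$. These subpaths and the individual non-plain vertices are the *cells*. Write $\theta_C=\theta_j$ for a cell of level $j$. Every cell satisfies

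$$\theta_J|C|\le\mu(C)\le2\theta_C,\qquad c(C)\lesssim\theta_C.\tag{9}$$

We claim that every union $X$ of cells satisfies

$$\sum_{C\subseteq X}\theta_C\lesssim\Lambda\,c(X).\tag{10}$$

The cells with $\mu(C)\ge\theta_C$ contribute at most $\mu(X)$. Any other cell is the last one on its path. By (8), its outgoing edge of level $j$ leads to a vertex of $N_j$. Charge $\theta_j$ to this vertex if it lies in $X$, and to the edge otherwise. The charges total at most $D\mu(X)+c(X)$, which proves (10).

*Step 3: Oscillation within a cell.* Fix $x\in\mathbb R^n$, and let $o_C$ be the difference between its largest and smallest values on $C$. At a plain vertex $v$ with successor $v^+$,

$$w_{vv^+}(x_v-x_{v^+})=(Lx)_v-\sum_{vu\text{ side edge}}w_{vu}(x_v-x_u),$$

and $w_{vv^+}\ge\theta_C/9$. This is where direction is used: the equation contains no term for the predecessor of $v$.

Sum absolute values along the cell and apply the Cauchy–Schwarz inequality. The side edges have total weight $\lesssim\theta_C$, so

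$$\theta_C^2o_C^2\lesssim|C|\sum_{v\in C}(Lx)_v^2+\theta_C\sum_{v\in C}\ \sum_{vu\text{ side edge}}\theta(vu)(x_v-x_u)^2.$$

Put $T=1/\theta_J$. Dividing by $\theta_C$, using (9), and summing over the cells gives

$$\sum_C\theta_Co_C^2\lesssim Q,\qquad Q:=T\|Lx\|^2+\mathcal D(x).$$

Let $y$ be constant on each cell and equal there to one of the values of $x$ on that cell. By (9),

$$\|x-y\|^2\lesssim TQ,\qquad\mathcal D(y)\lesssim Q.\tag{11}$$

*Step 4: Cheeger's argument on the cells.* The sets $\{y^2>s\}$ are unions of cells. Let

$$V=\int_0^\infty c(\{y^2>s\})\,ds=\sum_{e=uv}\theta(e)|y_u^2-y_v^2|+\sum_{p\in P}y_p^2.$$

Integrating the first bound in (6), and then (10), gives

$$\|y\|^2\lesssim TV,\qquad\sum_C\theta_Cy_C^2\lesssim\Lambda V.$$

Edges within a cell contribute nothing to $V$. Hence the Cauchy–Schwarz inequality, (9) and (11) yield

$$V^2\lesssim\mathcal D(y)\sum_C\theta_Cy_C^2\lesssim\Lambda QV.$$

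Thus $V\lesssim\Lambda Q$. Combining this with (7) and (11), we obtain

$$\|x\|^2\lesssim\Lambda T^2\|Lx\|^2+\Lambda T\|x\|\,\|Lx\|.$$

Since $\Lambda\ge1$, it follows that $\|x\|\lesssim\Lambda T\|Lx\|$. Finally, $T\lesssim1/h$ and $\Lambda\lesssim r\log(2+1/h)$. The comparison with $\gamma^*$ follows from Proposition 1. $\square$

The following example shows that the dependence on $r$ is sharp in the worst case.

**Example 1.** Form a chain of $r\ge2$ cycles of equal length, where cycles $i$ and $i+1$ share one vertex $a_i$. Attach a single leader link at a vertex $a_0$ of the first cycle, with all the $a_i$ distinct. Then $h=1/n$. Fix any admissible weights with $L$ nonsingular.

Let $Y_i$ be the vertex set of cycles $i+1,\dots,r$, and put $k=\lfloor r/2\rfloor$. Let $u$ be a column of $L^{-1}$ indexed by a vertex of $Y_k$. Every route from $Y_i$ to the leader passes through $a_i$, so the minimum principle gives $u\ge u_{a_i}$ on $Y_i$. For $1\le i\le k$, summing $Lu$ over $Y_i$ and using balance gives

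$$1=\sum_{v\notin Y_i}w_{a_iv}(u_{a_i}-u_v)\le2(u_{a_i}-u_{a_{i-1}}).$$

All entries of $L^{-1}$ in $Y_k\times Y_k$ are therefore at least $k/2$. Hence

$$\gamma^*\ge\frac{k|Y_k|}{2}\ge\frac{r}{12h}.$$

For a chain of triangles this has order $1/h^2$. Thus 2-edge-connectivity cannot replace 2-connectivity in the bound $O(h^{-1}\log(2+1/h))$.

## 7. Application: Vehicle Platooning

In the velocity tracking problem of [1], the velocity errors obey (2), and a leader link gives a vehicle access to the reference velocity. Suppose that we may choose both the informed vehicles and the balanced gains.

**Corollary 1.** *Let the communication graph of $n$ following vehicles be 2-connected, with degrees at most $D$, and let $1\le k\le n$. Let $\gamma_k$ be the best norm over admissible weights and placements of at most $k$ leader links. Then*

$$\frac nk\le\gamma_k\lesssim\frac nk\log\Big(2+\frac nk\Big).$$

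*Proof.* The lower bound is Proposition 1. Put $\ell=\lceil n/k\rceil$. From a rooted spanning tree, repeatedly cut off a minimal descendant subtree with at least $\ell$ vertices. Join any remainder to the last subtree removed. This gives at most $k$ connected parts, each of size at most $(D+1)\ell$.

Attach one leader link to each part. A part that meets a set $X$ contains either an edge of $\partial_{\mathcal G}X$ or a pinned vertex of $X$. Hence $h\ge1/((D+1)\ell)$, and Theorem 2 applies with degree bound $D+1$. $\square$

Within this class of graphs, the fraction of informed vehicles alone determines the best balanced performance, up to a logarithm.

For instance, let each vehicle in a line communicate with the two nearest vehicles on either side, and let $k\le n/2$. Any placement leaves a run of at least $(n-k)/(k+1)$ uninformed vehicles. A tent function on this run shows that all symmetric designs have norm $\Omega((n/k)^2)$. Corollary 1 reduces this to $O((n/k)\log(n/k))$ without adding communication edges or controller states.

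## 8. Summary

On 2-connected follower graphs of bounded degree, the isoperimetric constant determines the optimal $\mathcal H_\infty$ norm of a balanced network up to a factor $O(\log(2+1/h))$. On general connected graphs of bounded degree, the additional loss is at most proportional to the number of blocks on a path, and chains of cycles attain this loss.

Two questions remain open. We do not know whether the logarithm is necessary; Theorem 1 removes it on 2-connected graphs when the number of leader links is bounded. Also, the proof of Lemma 1 is a finite search, and we have not shown that the weights of Theorem 2 can be computed in polynomial time.
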